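\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\nats}{\mathbb{N}}
\newcommand{\Reach}{\mathit{Reach}}
\DeclareMathOperator{\relu}{ReLU}

\title{Deciding Reachability for \\ Scalar Neural-Network Control Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Reachability for a plant in closed loop with a ReLU network is undecidable. No algorithm is known even for one state variable and one initial state.
We show that, for one state variable, uncertainty about the initial state makes the problem decidable.
For every continuous piecewise affine plant, every network, and every initial interval that is never mapped to a single point, we compute the exact set of reachable states. We also compute the set of times at which a target is met, which is ultimately periodic.
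The latter result extends to piecewise polynomial plants with a nondegenerate closed loop and, under Schanuel's conjecture, to sigmoid and tanh networks.
No stability or robustness is assumed.
The problem is undecidable with a second state variable, and also for continuous scalar plants given by B\"uchi automata.
\end{abstract}

\section{Introduction}

Neural networks increasingly serve as feedback controllers.
At each sampling instant the network reads the state of a physical \emph{plant} and chooses its next input.
The resulting loop is a \emph{neural-network control system} (NNCS).
It is safe if no trajectory from a set $X_0$ of initial states ever enters a set of bad states, so safety is the complement of a reachability problem.
The usual way to analyze it is to enclose the \emph{flowpipe} $X_0,X_1,X_2,\dots$, where $X_n$ is the set of states after $n$ steps, up to a fixed time horizon.

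Schilling and Zimmermann~\cite{SZ} asked for a simple and yet expressive class of plants on which the problem can be solved without a horizon.
They proved undecidability for three state variables and a plant that only copies its input, and semi-decidability for plants given by B\"uchi automata.
Little room seems to be left for a decision procedure.
Piecewise affine maps in two variables already simulate Turing machines~\cite{KCG}.
In one variable, the problem contains the continuous case of the classical reachability problem for piecewise affine maps, for which no algorithm is known.

That last problem, however, is about the orbit of a single point.
The NNCS formulation has two features that the classical one lacks: it starts from a \emph{set}, and the controller is \emph{continuous}.
In Section~\ref{sec:dec} we show that together they give decidability for continuous scalar plants.
Unless the initial interval collapses to a point, the times at which the flowpipe meets a target, and the times at which it lies inside the target, form computable ultimately periodic sets.
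The network may have any width and depth, and the initial interval may be arbitrarily short.
The closed loop may be chaotic, and the target may touch the boundary of the reachable set.
For piecewise affine plants we also compute the reachable set in closed form and allow $\omega$-regular targets.
For closed loops without constant pieces, we show that safety always has an inductive proof with finitely many intervals, also in the presence of a finite-state monitor.

In Section~\ref{sec:undec} we show where decidability ends.
The scalar problem is \textsc{ExpTime}-hard.
It is undecidable with two state variables, and also for continuous scalar plants in the automata-defined class of~\cite{SZ}, in both cases without any collapse.

\subsection{Related work}

Point reachability for one-dimensional piecewise affine maps goes back to Koiran et al.~\cite{KCG}.
Algorithms are known for special classes~\cite{BKP}, such as injective maps with two pieces~\cite{GKO}.
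Blondel et al.\ decided global convergence and stability for continuous piecewise affine maps of the line~\cite{BBKPT}.
Bournez et al.\ recently gave a polynomial-time algorithm for time-bounded reachability between intervals for networks of width one~\cite{BCCW}, and proved Turing completeness at width four~\cite{BCW}.
In any dimension, reachability can be decided on bounded domains when the answer survives small perturbations of the dynamics~\cite{Fra,AB}.
We make no such assumption.
We know of no earlier algorithm for unbounded reachability from an interval under general continuous piecewise affine maps without constant pieces.

Our main tool comes from one-dimensional dynamics: the absence of wandering intervals, proved in great generality by Martens, de~Melo, and van~Strien~\cite{MMS,dMvS}.
We quote it for nonlinear systems.
For piecewise affine systems we include a short proof, which uses the standard technique of pulling back along first entries (see, e.g.,~\cite{vSV}).
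The asymptotic periodicity of orbits of intervals was studied by Fedorenko et al.~\cite{FRS}.
A decision procedure needs more than convergence, because a limit may lie on the boundary of the target and because the periodic regime must be recognized in finite time.
We supply exact finite certificates for this purpose.

\section{Preliminaries}

We use the model of~\cite{SZ}.
A \emph{deep neural network} (DNN) is a composition of layers of neurons.
Each neuron applies an activation to an affine function with rational coefficients.
Unless stated otherwise, the activation is the identity or $\relu(y)=\max\{y,0\}$.

\begin{definition}[Neural-network control system]
An NNCS consists of a plant $P\colon\R^{d+c}\to\R^d$ and a DNN $N\colon\R^d\to\R^c$.
Its \emph{closed loop} is $f(x)=P(x,N(x))$.
It is \emph{scalar} if $d=1$; the control dimension $c$ is arbitrary.
For $X_0\subseteq\R^d$ we put $X_n=f^n(X_0)$ and $\Reach=\bigcup_{n\ge0}X_n$.
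\end{definition}

A plant is \emph{piecewise polynomial} (\emph{piecewise affine}) if it is given by rational polynomials (of degree at most one) on finitely many rational polyhedra that cover its domain.
A scalar closed loop with such a plant is of the same kind.
Its \emph{break points} are the finitely many points near which it is not a single polynomial.

\begin{definition}[Classes of systems]\label{def:classes}
A scalar NNCS is
\begin{itemize}
\item \emph{affine} if its plant is continuous and piecewise affine;
\item \emph{polynomial} if its plant is continuous and piecewise polynomial and $f$ is \emph{nondegenerate}: both one-sided derivatives are nonzero at each break point, and $f'$ and $f''$ have no common zero elsewhere;
\item \emph{smooth} if its plant is a rational polynomial and each activation is the identity, $\tanh$, or the logistic sigmoid.
\end{itemize}
\end{definition}

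Nondegeneracy is decidable, and it is generic in a strong sense.
For every continuous piecewise polynomial $P$ and every DNN, the plant $P(x,u)+\varepsilon x$ gives a nondegenerate closed loop for all but finitely many $\varepsilon$.
Indeed, $-\varepsilon$ only has to avoid the one-sided derivatives at the break points and the finitely many values of $f'$ at zeros of $f''$.

The closed loops of the three classes are first-order definable in linear real arithmetic, in the real field, and in the real exponential field, respectively.
The first two theories are decidable, and so is the third if Schanuel's conjecture holds~\cite{MW}.
\emph{All algorithmic statements about smooth systems below assume this conjecture.}
In all three structures, definable subsets of $\R$ are finite unions of intervals and definable functions are piecewise monotone~\cite{Wil}.
Hence:
\begin{itemize}
\item[($*$)] For each $p\ge1$, the line is a finite union of intervals on each of which $f^p$ is constant or strictly monotone and $f^p(x)-x$ has constant sign.
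\end{itemize}

An interval may be open, closed, half-open, or unbounded.
It is \emph{proper} if it has more than one point, and \emph{rational} if its finite endpoints are.

\begin{problem}[Reachability for scalar NNCS]\label{prob}
Given a scalar NNCS, a nonempty compact rational interval $X_0$, and a rational interval $T$, does $\Reach$ meet $T$?
\end{problem}

If $f$ is continuous, each $X_n$ is a compact interval.
An instance \emph{collapses} if some $X_n$ is a single point.
When $X_0$ is proper, this requires $f$ to be constant on a proper interval.
So it never happens for polynomial systems, and for smooth systems it happens only if $f$ is constant.

\section{Decidability}\label{sec:dec}

Throughout this section, $f$ is the closed loop of an affine, polynomial, or smooth system.
We first treat intervals whose iterates never meet.
We then describe arbitrary flowpipes and turn the description into an algorithm.

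A point $x$ \emph{settles} if, for some $p\ge1$, the sequence $(f^{j+kp}(x))_{k\ge0}$ is eventually monotone for every $j$.
It suffices to check one $j$, since by~($*$) the map $f$ sends eventually monotone sequences to eventually monotone sequences.
For nonlinear systems we use the following special case of the theorem on wandering intervals.

\begin{proposition}[{\cite[Theorem~A]{MMS}}, see also {\cite[Chapter~IV]{dMvS}}]\label{prop:mms}
Let $h$ be a continuous self-map of a compact interval that satisfies one of the following.
\begin{enumerate}
\item The map $h$ is $C^\infty$, and at each point some derivative of positive order is nonzero.
\item Near each point $z$, the function $h-h(z)$ is one of $\phi$, $\pm|\phi|$, $\pm\phi^2$, where $\phi$ is bi-Lipschitz, $\phi(z)=0$, and $\log|\phi'|$ has bounded variation.
\end{enumerate}
If a proper interval has pairwise disjoint iterates under $h$, then the orbits of its points converge to a periodic orbit.
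\end{proposition}

\begin{lemma}\label{lem:settle}
If the intervals $J_n=f^n(J)$, $n\ge0$, are proper and pairwise disjoint, then every point of $J$ settles.
\end{lemma}

\begin{proof}
\emph{Affine systems.}
Let $\Pi$ be the set of points with a finite orbit, so that $x\in\Pi$ if and only if $f(x)\in\Pi$.
By disjointness, no $J_n$ meets $\Pi$.
Let $W_n$ be the connected component of $\R\setminus\Pi$ that contains $J_n$.
Then $f(W_n)\subseteq W_{n+1}$.
If $W_n=W_{n+p}$ for some $p\ge1$, then $f^p$ maps the interval $W_n$ into itself without a fixed point.
Thus $f^p(x)-x$ has constant sign on $W_n$, and all points of $J$ settle.

Suppose instead that the $W_n$ are pairwise disjoint.
We derive a contradiction.
After dropping finitely many of them, all are bounded and contain no break point.
The slope of $f$ on $W_n$ is nonzero because $J_{n+1}$ is proper.
Let $U_0$ be the interior of $W_0$ and put $U_n=f^n(U_0)\subseteq W_n$.
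Let $\lambda$ and $\Lambda$ be the least nonzero and the greatest absolute slope of $f$, let $\ell$ be the number of break points, and put $\kappa=(\lambda/\Lambda)^{\ell+1}$.

Since $W_0$ is a component of $\R\setminus\Pi$, each endpoint of $U_0$ has a point of $\Pi$ at distance less than $\kappa^2|U_0|$.
Let $Z$ be the union of the orbits of these two points.
It is finite, satisfies $f(Z)\subseteq Z$, and meets no $U_i$.
Some component $V$ of $\R\setminus Z$ therefore contains at least two of the $U_i$.
Let $n<m$ be the first two indices with $U_n,U_m\subseteq V$.

For open intervals $U\subseteq G$ with $U$ bounded, let $\mu(U,G)$ be the largest $\mu\in[0,1]$ such that $G$ contains the open ball of radius $\mu|U|$ around at least one endpoint of $U$.
We claim that, for $(s,t)=(0,n)$ and for $(s,t)=(n,m)$, there is an open interval $G_s\supseteq U_s$ with
\begin{equation}\label{eq:pull}
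G_s\cap Z=\emptyset\qquad\text{and}\qquad \mu(U_s,G_s)\ge\kappa\,\mu(U_t,V).
\end{equation}
Put $G_t=V$.
For $i=t-1,\dots,s$, let $G_i$ be the component of $f^{-1}(G_{i+1})$ that contains $U_i$.
No $G_i$ meets $Z$, because $f(Z)\subseteq Z$.
Moreover, $G_{s+1},\dots,G_t$ are pairwise disjoint.
For if $G_i$ meets $G_j$ with $s<i<j\le t$, then applying $f^{t-j}$ shows that $G_{i+t-j}$ meets $V$.
As it avoids $Z$, it lies in $V$.
Then $U_{i+t-j}\subseteq V$ with $s<i+t-j<t$, contrary to the choice of $n$ and $m$.

If $G_i$ contains no break point, then $f$ maps it affinely onto $G_{i+1}$, and $\mu(U_i,G_i)=\mu(U_{i+1},G_{i+1})$.
In any case,
\[
\mu(U_i,G_i)\ge(\lambda/\Lambda)\,\mu(U_{i+1},G_{i+1}),
\]
because $f$ is $\Lambda$-Lipschitz, maps the endpoints of $U_i$ onto those of $U_{i+1}$, and satisfies $|U_{i+1}|\ge\lambda|U_i|$.
By disjointness, at most $\ell+1$ of $G_s,\dots,G_{t-1}$ contain a break point.
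This proves~\eqref{eq:pull}.

If $|U_m|\ge|U_n|$, then $\mu(U_n,V)=1$, as witnessed by the endpoint of $U_n$ that faces $U_m$.
Otherwise $\mu(U_m,V)=1$.
In that case we apply~\eqref{eq:pull} to $(n,m)$; the resulting interval avoids $Z$ and so lies in $V$.
Either way, $\mu(U_n,V)\ge\kappa$.
Now~\eqref{eq:pull} for $(0,n)$ gives a ball of radius $\kappa^2|U_0|$ around an endpoint of $U_0$ that avoids $Z$.
This contradicts the choice of $Z$.

\smallskip
\emph{Polynomial and smooth systems.}
Let $x\in J$ and $x_n=f^n(x)$.
Suppose first that $(x_n)$ is unbounded.
By~($*$), $f$ extends continuously to $[-\infty,\infty]$.
Consider the indices $n$ with $|x_n|>|x_i|$ for all $i<n$.
Since $f$ is bounded on bounded sets, along a subsequence of these indices we have $x_{n-j}\to\omega_j\in\{\pm\infty\}$ for $j=0,\dots,3$.
The relations $f(\omega_{j+1})=\omega_j$ within a two-element set force $\omega_2=\omega_0$.
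Say that both are $+\infty$.
Then $f^2(y)>y$ for arbitrarily large $y$, and by~($*$) for all large $y$.
So $x_n<x_{n+2}<x_{n+4}<\cdots$ for some $n$, and $x$ settles.

Now let $(x_n)$ be bounded.
Choose a compact interval $K$ that contains it and at whose endpoints $f$ is analytic with nonzero derivative.
All but at most two of the $J_n$ lie in $K$.
Extend $f|_K$ to a self-map of a larger compact interval, smoothly and with only quadratic critical points outside $K$.
The extension satisfies condition~1 of Proposition~\ref{prop:mms} for a smooth system, since $f$ is analytic and not constant.
It satisfies condition~2 for a polynomial system, by nondegeneracy.
Hence $x_{kp}\to z$ for some $p$ and some $z=f^p(z)$.
If this sequence reaches $z$, then $x$ settles.
Otherwise, by~($*$), the side of $z$ on which a late term lies determines the side of the next term.
So $(x_{2kp})_k$ eventually stays on one side of $z$.
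On that side $f^{2p}$ is increasing near $z$, and the sequence is eventually monotone. \qed
\end{proof}

Single orbits in a flowpipe can be chaotic, but its endpoints cannot.

\begin{lemma}\label{lem:mono}
If the instance does not collapse, there is $p\ge1$ such that, for every $j$, the left endpoints and the right endpoints of $(X_{j+kp})_{k\ge0}$ both form eventually monotone sequences.
\end{lemma}

\begin{proof}
If the $X_n$ are pairwise disjoint, they are ordered in the same way as the points $f^n(x)$ for any $x\in X_0$, and Lemma~\ref{lem:settle} applies.
If $X_m\subseteq X_{m+p}$ or $X_m\supseteq X_{m+p}$ for some $m$ and some $p\ge1$, the same inclusion holds at all later times, and again we are done.

In the remaining case, no two of the $X_n$ are nested.
They are therefore strictly ordered by their left endpoints, and in the same way by their right endpoints.
Moreover, $X_m$ meets $X_{m+q}$ for some $m$ and some $q\ge1$.
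We show that $p=2q$ works.
Fix $j\ge m$ and put $Y_k=X_{j+kq}$.
Consecutive $Y_k$ meet, so $\bigcup_kY_k$ is an interval.
If $f^q$ has no fixed point in it, then $f^q$ moves all its points in the same direction, and both endpoints of $Y_k$ move in that direction.

Otherwise, all $Y_k$ from some index on contain a common fixed point.
For three distinct such indices, $Y_k$ lies between $Y_i$ and $Y_l$ in the above order if and only if $Y_k\subseteq Y_i\cup Y_l$.
This inclusion implies $Y_{k+1}\subseteq Y_{i+1}\cup Y_{l+1}$.
So the injective map $Y_k\mapsto Y_{k+1}$ preserves betweenness, and hence it preserves or reverses the order.
Its square preserves the order, which makes $(Y_{2k})_k$ and $(Y_{2k+1})_k$ eventually monotone. \qed
\end{proof}

Next, we need a finite witness that the monotone regime has begun.
Call a pair $(A,B)$ of intervals \emph{closed under $g$} if, for all $a\in A$ and $b\in B$ with $a\le b$, the interval $g([a,b])$ has its left endpoint in $A$ and its right endpoint in $B$.

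\begin{lemma}\label{lem:box}
Let $g=f^p$, and let $Y_k=[a_k,b_k]$ satisfy $Y_{k+1}=g(Y_k)$, where $(a_k)$ and $(b_k)$ are eventually monotone.
Let $A_k$ and $B_k$ be the convex hulls of $\{a_i\mid i\ge k\}$ and $\{b_i\mid i\ge k\}$.
Then $(A_k,B_k)$ is closed under $g$ for all large $k$.
\end{lemma}

\begin{proof}
Let $k$ be large, and let $a\in A_k$ and $b\in B_k$ with $a\le b$.
If one of the two sequences is eventually constant, or if they move in opposite directions, then the $Y_i$ with $i\ge k$ are nested.
So $Y_i\subseteq[a,b]\subseteq Y_l$ for some $i,l\ge k$.
Then $Y_{i+1}\subseteq g([a,b])\subseteq Y_{l+1}$, which gives the claim.

Otherwise, by symmetry, both sequences are eventually nondecreasing and do not attain their limits $a_\infty\le b_\infty\le\infty$.
Thus $A_k=[a_k,a_\infty)$ and $B_k=[b_k,b_\infty)$.
By~($*$), we may assume that $g$ is constant or strictly monotone on $A_k$.

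Suppose that $a_\infty=b_\infty$.
Then $Y_i\subseteq A_k$ for $i\ge k$.
The map $g$ is increasing on $A_k$, since otherwise $a_{i+1}=g(b_i)$ would be nonincreasing.
So $g(a_i)=a_{i+1}$ and $g(b_i)=b_{i+1}$.
It follows that $g([a,b])=[g(a),g(b)]$ with $g(a)\in A_k$ and $g(b)\in B_k$.

Suppose that $a_\infty<b_\infty$, and take $k$ so large that $b_k>a_\infty$.
Each $x\in[a_\infty,b_\infty)$ lies in all late $Y_i$, so $g(x)\ge a_\infty$.
The minimum $a_{i+1}<a_\infty$ of $g$ on $Y_i$ is therefore attained in $A_k$.
As $g(a_\infty)\ge a_\infty$, the map $g$ is increasing on $A_k$.
Hence $g(a_i)=a_{i+1}$ and $g(A_k)\subseteq A_k$.
Consequently $g([a,b])=[g(a),M(b)]$, where $M(b)$ is the maximum of $g$ on $[a_\infty,b]$.
The function $M$ is nondecreasing and $M(b_i)=b_{i+1}$, so $M(b)\in B_k$. \qed
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
There is an algorithm that halts on every instance of Problem~\ref{prob} with an affine, polynomial, or smooth system.
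It returns either an $n$ for which $X_n$ is a single point, or the two sets
\[
\{n\mid X_n\cap T\ne\emptyset\}\qquad\text{and}\qquad\{n\mid X_n\subseteq T\},
\]
presented as ultimately periodic subsets of $\nats$.
\end{theorem}

\begin{proof}
A \emph{certificate for $(n,p)$} is a pair $(A,B)$ of intervals such that
\begin{enumerate}
\item $X_n$ has its left endpoint in $A$ and its right endpoint in $B$,
\item $(A,B)$ is closed under $f^p$, and
\item each of $A$ and $B$ is a single point or contains no endpoint of $T$.
\end{enumerate}
For given $n$ and $p$, the existence of a certificate is a first-order sentence: we quantify over the endpoints of $A$ and $B$ and take a disjunction over the finitely many kinds of intervals.
It is therefore decidable.

If a certificate exists, then by conditions~1 and~2 all $X_{n+kp}$ have their endpoints in $A$ and $B$.
By condition~3, these endpoints compare with the endpoints of $T$ in the same way for all $k$.
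So neither $X_{n+kp}\cap T\ne\emptyset$ nor $X_{n+kp}\subseteq T$ depends on $k$.

The algorithm enumerates all pairs $(n,p)$ with $p\ge1$.
It stops when $X_n$ is a single point, or when all of $(n,p),\dots,(n+p-1,p)$ have certificates.
In the second case, both sets have period $p$ from $n$ on, and their elements below $n+p$ are found by deciding finitely many more sentences.

It remains to show termination when there is no collapse.
Take $p$ from Lemma~\ref{lem:mono} and apply Lemma~\ref{lem:box} to each residue class modulo $p$.
The intervals $A_k$ decrease, and either they are eventually a single point or their intersection is empty.
The same holds for the $B_k$.
Hence condition~3 holds for large $k$, and $(n,p)$ has a certificate for all large $n$. \qed
\end{proof}

Since LTL can be evaluated on an ultimately periodic word, we obtain more than reachability.

\begin{corollary}\label{cor:main}
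For affine, polynomial, and smooth systems, reachability is decidable on instances that do not collapse.
So is every LTL property of the flowpipe whose atoms are $X_n\cap T\ne\emptyset$ and $X_n\subseteq T$ for rational intervals $T$.
\end{corollary}

For example, one can decide whether the flowpipe avoids a bad set forever and lies inside a goal set from some time on.

\subsection{The exact reachable set}

For affine systems we can describe $\Reach$ itself.
Let $D$ be a finite set such that $f$ is monotone on each component of $\R\setminus D$, and call these components \emph{cells}.
For an infinite sequence $\alpha=\alpha_0\alpha_1\cdots$ of cells, put
\[
K(\alpha)=\{x\mid f^n(x)\in\alpha_n\text{ for all }n\ge0\}.
\]
By monotonicity, $K(\alpha)$ is an interval.
Also, $f(K(\alpha))\subseteq K(\alpha_1\alpha_2\cdots)$.

\begin{lemma}\label{lem:cells}
If all iterates of an interval $J$ are proper and avoid $D$, then $J\subseteq K(\alpha)$ for an ultimately periodic $\alpha$.
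\end{lemma}

\begin{proof}
Each $f^n(J)$ lies in one cell $\alpha_n$.
If $f^m(J)$ meets $f^{m+p}(J)$ for some $p\ge1$, then $f^n(J)$ meets $f^{n+p}(J)$ for all $n\ge m$, and so $\alpha_n=\alpha_{n+p}$.
Otherwise the points of $J$ settle by Lemma~\ref{lem:settle}, and a monotone sequence that avoids $D$ eventually stays in one cell. \qed
\end{proof}

A \emph{progression} is a set $\bigcup_{k\ge0}g^k(Y)$, where $Y$ is a proper compact rational interval and $g$ is a rational affine map with positive slope.

\begin{theorem}\label{thm:exact}
Given an affine system and $X_0$, one can compute either an $n$ for which $X_n$ is a single point, or $\Reach$ as a finite union of rational intervals and progressions.
\end{theorem}

\begin{proof}
Let $D$ be the set of break points.
For $n=1,2,\dots$ we test whether
\begin{enumerate}
\item[(a)] $X_n$ is a single point,
\item[(b)] $X_n$ meets some $X_m$ with $m<n$, or
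\item[(c)] there are $1\le p\le n$ and an interval $K\supseteq X_n$ such that $f^p(K)\subseteq K$ and $K,\dots,f^{p-1}(K)$ avoid $D$.
\end{enumerate}
If (a) and (b) never hold, then all late $X_n$ avoid $D$, and Lemma~\ref{lem:cells} shows that (c) eventually holds.

In case~(b), the set $\bigcup_kX_{j+k(n-m)}$ is an interval for each $m\le j<n$.
So $\Reach$ is a union of $n$ intervals.
It is then the intersection of all unions of $n$ intervals that contain $X_0$ and are mapped into themselves by $f$.
This is a definition in linear real arithmetic, and quantifier elimination turns it into a finite union of rational intervals.

In case~(c), all iterates of $K$ avoid $D$.
For $0\le j<2p$, the map $f^{2p}$ sends $f^j(K)$ into itself and agrees there with a computable affine map $g_j$ of nonnegative slope.
If some slope is zero, we have found a collapse.
Otherwise $\Reach$ is the union of $X_0,\dots,X_{n-1}$ and the progressions $\bigcup_kg_j^k(X_{n+j})$. \qed
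\end{proof}

As in~\cite{SZ,SABL}, a relation on $\R$ is \emph{$\omega$-regular} if a B\"uchi automaton accepts the binary expansions of its tuples, aligned at the binary point.
These relations include $\nats$ and all rational polyhedra.
They are effectively closed under first-order definitions, and their emptiness is decidable~\cite{BJW}.
The semi-decision procedure of~\cite{SZ} allows such sets as targets, and so does our decision procedure.

\begin{corollary}
For affine systems and instances that do not collapse, reachability is decidable even if the target $T$ is an arbitrary $\omega$-regular set.
\end{corollary}

\begin{proof}
It suffices to decide whether $T$ meets a progression $\bigcup_kg^k(Y)$.
If $g$ is a translation, the progression is definable from $\nats$ and hence $\omega$-regular.
Otherwise we move the fixed point of $g$ to $0$, so that the progression is $\bigcup_k\lambda^k[a,b]$ with $\lambda\ne1$.
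If $0\in[a,b]$, this is a rational interval.
If $\lambda$ is an integer power of $2$, it is definable from the $\omega$-regular set $\{\lambda^k\mid k\ge0\}$.
By symmetry, it remains to treat $0<a<b$ with $\log_2\lambda$ irrational.

We decide whether $T\cap(0,\infty)$ accumulates at $\lim_k\lambda^k\in\{0,\infty\}$.
If it does not, we compute a rational bound that separates it from this limit, and only finitely many $k$ have to be checked.
If it does, we claim that $T$ meets the progression.

For $\lambda<1$, pump an accepting run within a long block of zeros after the binary point.
This gives $t>0$ and $m<0$ with $t_j=t2^{mj}\in T$ for all $j\ge0$.
For $\lambda>1$, pump within a long integer part, after its leading one.
This gives $t>0$, $m>0$, and $t_j\in T$ with $t_j2^{-mj}\to t$.
In both cases $m/\log_2\lambda$ is positive and irrational.
By Kronecker's theorem, there are arbitrarily large $j$ and $k$ for which $t2^{mj}\lambda^{-k}$ lies in the middle third of $[a,b]$.
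For large enough such $j$ we get $t_j\in\lambda^k[a,b]$. \qed
\end{proof}

\subsection{Monitors and inductive invariants}

The flowpipe does not record the history of individual trajectories.
Properties such as ``no trajectory enters $T$ after two visits to $G$'' need a monitor.

\begin{definition}[Monitor]
A \emph{monitor} has a finite set $Q$ of states, an initial state $q_0$, finitely many transitions $(q,G,q')$ whose guards $G$ are open rational intervals, and a possibly empty rational interval $T_q$ for each state.
Such a transition leads from $(q,x)$ to $(q',f(x))$ whenever $x\in G$.
The system is \emph{safe} if no pair $(q,x)$ with $x\in T_q$ is reachable from $\{q_0\}\times X_0$.

An \emph{invariant} is a family $(S_q)_{q\in Q}$ of subsets of $\R$ such that $X_0\subseteq S_{q_0}$, each $S_q$ avoids $T_q$, and $f(S_q\cap G)\subseteq S_{q'}$ for each transition $(q,G,q')$.
\end{definition}

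\begin{theorem}\label{thm:inv}
Consider an affine, polynomial, or smooth system whose closed loop is constant on no proper interval, a proper rational interval $X_0$ (possibly unbounded), and a monitor.
The system is safe if and only if it has an invariant in which each $S_q$ is a finite union of intervals.
Consequently, safety is decidable.
\end{theorem}

\begin{proof}
An invariant clearly implies safety.
Conversely, assume safety, and let $R_q$ be the set of $x$ for which $(q,x)$ is reachable.
Choose $D$ as before so that it also contains all endpoints of guards and targets.
A proper interval meets an open interval in a proper interval or not at all, and $f$ maps proper intervals to proper intervals.
By induction on runs, every component of every $R_q$ is therefore proper.

Call a component \emph{special} if it meets $D$ or is the component of $R_{q_0}$ that contains $X_0$.
A \emph{seed} is a nonempty set $f(C\cap G)$, where $C$ is a special component of $R_q$ and $(q,G,q')$ is a transition.
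There are finitely many special components and seeds, and each seed is a proper interval.
If no iterate of a seed meets $D$, then by Lemma~\ref{lem:cells} the seed lies in some $K(\alpha)$ with $\alpha$ ultimately periodic.
Let $\mathcal{A}$ be the finite set of all suffixes of these sequences $\alpha$, and put
\[
S_q=R_q\cup\bigcup\{K(\alpha)\mid\alpha\in\mathcal{A},\ K(\alpha)\cap R_q\ne\emptyset\}.
\]
Each $K(\alpha)$ lies in one cell, so all its points belong to the same guards and targets.
Since $\mathcal{A}$ is closed under suffixes, $(S_q)_q$ is an invariant.

To see that $S_q$ is a finite union of intervals, let $x\in R_q$ lie in no special component.
Take a run that ends in $(q,x)$.
Let $(r_0,y_0),\dots,(r_n,y_n)$ be its part after the last visit to a special component, and let $C_i$ be the component of $y_i$ in $R_{r_i}$.
The step that leaves the special component determines a seed $J$ with $y_0\in J\subseteq C_0$.
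For $i<n$, the component $C_i$ lies in one cell, and hence in the guard of the next transition.
So $f(C_i)\subseteq C_{i+1}$.
Therefore $J,\dots,f^n(J)$ avoid $D$, and $x\in f^n(J)\subseteq R_q$.

If some iterate of $J$ meets $D$, then $n$ is less than the first time at which this happens.
This case involves only finitely many intervals $f^n(J)$.
If no iterate of $J$ meets $D$, then $x\in K(\alpha)$ for some $\alpha\in\mathcal{A}$.
So $S_q$ is a finite union of intervals.

For each $k$, the existence of an invariant with at most $k$ intervals per state is a first-order sentence, and so is the existence of an unsafe run of length $k$.
We decide both for $k=0,1,2,\dots$ until one holds. \qed
\end{proof}

\section{Undecidability}\label{sec:undec}

We now examine the hypotheses of Section~\ref{sec:dec}.
Collapsing instances amount to the classical point problem for continuous maps.
After a collapse, only the orbit of a single point remains to be followed.
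Conversely, given a continuous piecewise affine self-map of $[0,1]$ and a point $x_0$, we can extend the map so that it equals $x_0$ on $X_0=[2,3]$.

The next theorem concerns the dimension.
Its proof adapts the usual encoding of stacks by real numbers~\cite{KCG,SS}, leaving the digits below the bottom of each stack free.

\begin{theorem}\label{thm:hard}
Let the plant be $P(x,u)=u$, and consider only instances in which every $X_n$ is a box with nonempty interior.
Reachability of a polyhedron is \textsc{ExpTime}-hard for $d=1$ and undecidable for $d=2$.
\end{theorem}

\begin{proof}
Consider deterministic machines with $d$ stacks and a control state $s\in\{0,\dots,2^m-1\}$.
From the bits of $s$ and the top symbols, a Boolean circuit computes the next control state and one operation per stack (push, pop, or none).
The stack symbols are $1$, $3$, and a bottom marker $5$, which is never pushed or popped.
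A machine that has halted stays in its configuration.
Reaching a given control state $s^*$ is undecidable for $d=2$.
For $d=1$ it is \textsc{ExpTime}-hard, because $s$ can hold a work tape, and deterministic pushdown machines with a work tape of polynomial length accept exactly the languages in \textsc{ExpTime}~\cite{Cook}.

Let $h_a(y)=(a+y)/7$.
We represent a stack $a_1\cdots a_k$, top first, by the proper interval $h_{a_1}\circ\dots\circ h_{a_k}([0,1])\subseteq[1/7,6/7]$.
A configuration is represented by the product of these intervals, with $s$ added to the first coordinate.

Put $\theta(v)=\relu(v)-\relu(v-1)$.
On the first coordinate $x=s+y$, the value $\theta(7(x-2^{m-1}))$ is the leading bit of $s$.
By subtracting its contribution and repeating, a DNN obtains all bits of $s$, and also $y$.
The top symbol $a$ of a stack with value $y$ is given by the bits $\theta(7y-2)$ and $\theta(7y-4)$.
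The circuit is evaluated with the gates $1-v$ and $\relu(v+v'-1)$.
It yields a bit $e_o$ for each stack operation $o$, and exactly one of these bits is $1$ for each stack.
The possible new stack values $v_o$ are $y$, $h_1(y)$, $h_3(y)$, and $7y-a$.
All lie in $[0,1]$, so $\sum_o\relu(v_o+e_o-1)$ is the correct one.
Finally, we add the new control state to the first coordinate.

This DNN has polynomial size and maps the box of a configuration onto the box of its successor.
We take the box of the initial configuration as $X_0$, and $s^*\le x\le s^*+1$ as the target. \qed
\end{proof}

In dimension one, the semi-decidability result of~\cite{SZ} for plants with an $\omega$-regular graph cannot be improved to decidability, even under our continuity and non-collapse assumptions.

\begin{theorem}
Problem~\ref{prob} is undecidable for Lipschitz continuous $\omega$-regular plants, even on instances that do not collapse.
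\end{theorem}

\begin{proof}
Write the configurations of a Turing machine with a one-sided tape as nonempty words $w$ over an alphabet $\Gamma$.
We arrange that the successor $w'$ of $w$ is one letter longer, and that $w'_i$ depends only on $w_{i-1}w_iw_{i+1}$, with missing letters read as blanks.
We also arrange that the machine halts if and only if some configuration of its run begins with a special letter $e$.
The local rule defines $w'$ for all $w\in\Gamma^+$.

Identify $\Gamma\cup\{\#\}$ with a set of odd digits in a base $M$ that is a power of two.
Let $I_w$ be the closed interval of numbers $0.w\#y$, where $y$ is any infinite sequence of digits.
On $E=\bigcup_wI_w$ define
\[
g(0.w\#y)=0.w'\#y .
\]
Then $g$ maps $I_w$ onto $I_{w'}$ with slope $1/M$.
Its graph is $\omega$-regular, since an automaton only needs a bounded window of digits to check it.
If $v\#$ and $w\#$ first differ at position $i$, then $I_v$ and $I_w$ are at distance at least $M^{-i}$, while $v'$ and $w'$ agree before position $i-1$.
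Hence $g$ is $M^2$-Lipschitz.

The standard extension
\[
F(x)=\inf_{z\in E}\bigl(g(z)+M^2|x-z|\bigr)
\]
is Lipschitz on $\R$ and agrees with $g$ on $E$.
It is first-order definable from $g$, so the plant $P(x,u)=F(x)$ is $\omega$-regular.
Take any controller, and let $X_0=I_w$ for the initial configuration $w$.
Every $X_n$ is then the interval of the $n$-th configuration, and the target $[e/M,(e+1)/M]$ is reached if and only if the machine halts. \qed
\end{proof}

\section{Conclusion}

We have shown that scalar neural-network control systems can be verified exactly over an unbounded horizon, provided that the interval of possible states never shrinks to a point.
This covers all continuous piecewise affine plants and all continuous piecewise polynomial plants with a nondegenerate closed loop.
Under Schanuel's conjecture it also covers polynomial plants with sigmoid or tanh controllers.
Decidability fails in dimension two and for continuous $\omega$-regular plants.

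Three questions remain.
Our algorithms search for certificates, and we have no upper bound on their running time to set against \textsc{ExpTime}-hardness.
We do not know whether nondegeneracy can be dropped for piecewise polynomial plants.
Finally, the proof of Lemma~\ref{lem:settle} needs continuity, so it does not cover general scalar multi-mode linear plants in the sense of~\cite{SZ}.

\end{document}
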